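# Sharp depth–rank trade-offs for Gaussians in polynomial compositional tensor trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigel, Miranda, Nouy and Sommer motivate compositional tensor trains (CTTs) by Gaussian densities and badly ordered Markov chains in $d$ variables. They encode both using layers of rank $O(d)$ with $O(d^3)$ parameters. We determine how far this can be improved for Gaussians on a cube, including Gaussian Markov chains, at a fixed relative error of at most $1/10$. We allow lifts that pad, repeat and reorder the variables, and polynomial bases. The norm of the precision matrix, the width and the degree of the basis are bounded by sufficiently large fixed powers of $d$.

At rank $3\le r\le d$, the optimal worst-case depth is $\Theta(\sqrt{d/r})$ in $L^q$ for every fixed $1\le q<\infty$, and $\Theta(d/r)$ in $L^\infty$. The optimal number of stored real parameters is $\Theta(d^{3/2})$ and $\Theta(d^2)$, respectively. The $L^q$ lower bound follows from a general limit on the gain from composition. A CTT with such a lift, depth $L$, rank $r$, width $p$ and degree $n$ is a single tensor train of rank $(pn)^{O(L^2r)}$, and the order $L^2r$ of the exponent is optimal.

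## 1 Introduction

This work asks how much rank can be saved by composing tensor trains (TTs). We prove a sharp general bound on the saving. We then find the optimal cost of Gaussian densities in the compositional format.

**Two examples.** Compositions of TTs [13] were proposed in [16] and developed by Eigel, Miranda, Nouy and Sommer [7]. Section 3.1 of [7] presents two targets on which a single TT fails. One is the Gaussian

$$f_\Gamma(x)=\exp\left(-\tfrac12x^\top\Gamma x\right),$$

which is generated there by a flow whose vector field has rank about $d/2$. The other is a Markov density with its odd variables listed before its even ones, for which a layer of rank $d$ restores the order. Both constructions use $O(d^3)$ parameters, and no lower bounds for them are given.

**Rank bounds.** For single TTs, Rohrbach, Dolgov, Grasedyck and Scheichl [15] bound the ranks needed for $f_\Gamma$ by a quantity exponential in the ranks of the off-diagonal blocks of $\Gamma$. Examples of rank growth under nonlinear composition appear in [3], and separation ranks of self-attention networks are estimated in [10]. We know of no earlier sharp bound on the TT rank of a CTT.

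**Communication with real numbers.** Our lower bounds treat a CTT as an exchange of real numbers between two groups of variables. This model goes back to Abelson [1]. See [5, 9] for polynomial messages and bounds through mixed Hessians. An exchange of $K$ bits computes a function of rank at most $2^K$ [12], and we prove an analogue for polynomial messages. For the uniform norm we use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [6].

**Packing digits.** Our $L^q$ construction combines two known devices. Kronecker substitution computes many small products by one long multiplication [8, 11]. Digit extraction reads the result using depth [4, 18], and also underlies the square-root bound for memorization in [17].

**Contributions of this paper.** Consider Gaussians on $[-1,1]^d$ at a fixed relative error $\varepsilon\le1/10$, and CTTs with coordinatewise lifts (Definition 2.2) and polynomial bases. Let $\|\Gamma\|$, the width and the degree be bounded by sufficiently large fixed powers of $d$. Theorem 6.1 gives the following worst-case costs.

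| Norm | Depth at rank $3\le r\le d$ | Stored parameters |
|---|---|---|
| $L^q$, $1\le q<\infty$ fixed | $\Theta(\sqrt{d/r})$ | $\Theta(d^{3/2})$ |
| $L^\infty$ | $\Theta(d/r)$ | $\Theta(d^2)$ |

The ranks in [7] therefore have the optimal order at bounded depth, whereas the parameter count can be reduced. In $L^q$ it falls below the number of entries of $\Gamma$, at the price of weights with many digits.

The lower bounds hold for a Gaussian Markov chain in the odd–even order. They also hold for an explicit Gaussian in every order of the variables. The $L^q$ construction extends to non-Gaussian densities whose logarithm is quadratic in finitely many Lipschitz features of each variable (Theorem 5.3). The bound on the TT rank of a CTT is Theorem 3.3, and its sharpness is Corollary 6.2.

**Structure of the paper.** Section 2 fixes the format. Section 3 converts a CTT into a single TT. Section 4 proves the lower bounds and Section 5 gives the constructions. Section 6 combines them.

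## 2 Tensor formats

We use the vector-valued format of [7], in which the output index belongs to the first core. Throughout, $d\ge2$, $\mathcal X=[-1,1]^d$, and $\|\cdot\|_q$ is the norm of $L^q(\mathcal X)$ for Lebesgue measure. Matrices carry the spectral norm.

**Tensor trains.** For $I\subset\{1,\dots,d\}$, let $\operatorname{rank}_I g$ be the least number of terms in a representation $g(x)=\sum_\nu a_\nu(x_I)b_\nu(x_{I^c})$. The TT ranks of $g$ in a given order of the variables are these numbers for the initial segments $I$.

Let $\Phi$ be a finite set of univariate functions. A map $\psi:\mathbb R^p\to\mathbb R^p$ is in TT format if

$$\psi(h)=U_1(h_1)\cdots U_p(h_p),\qquad U_j(h_j)\in\mathbb R^{r_{j-1}\times r_j},\qquad r_0=p,\quad r_p=1,$$

where the entries of the cores $U_j$ lie in $\operatorname{span}\Phi$. Its ranks are the positive integers $r_1,\dots,r_{p-1}$. For $\psi\ne0$, each $r_j$ can be taken equal to the rank of the unfolding that separates the output index and $h_1,\dots,h_j$ from the other variables [13, Theorem 2.1].

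**Definition 2.1 (CTT).** A CTT of depth $L$ and width $p$ is a function

$$g=\mathfrak R\circ(\mathrm{Id}+\psi_L)\circ\dots\circ(\mathrm{Id}+\psi_1)\circ\mathfrak L .$$

Here $\mathfrak L:\mathbb R^d\to\mathbb R^p$ is affine, $\mathfrak R:\mathbb R^p\to\mathbb R$ is linear, and $\psi_\ell$ is in TT format with cores $U_{\ell,j}$ and ranks $r_{\ell,j}$. The CTT has *rank at most $r$* if $r_{\ell,j}\le r$ for all $\ell$ and all $j\ge1$. Its *number of parameters* is the storage size of the cores,

$$N=|\Phi|\sum_{\ell=1}^L\sum_{j=1}^p r_{\ell,j-1}r_{\ell,j}.$$

It has *degree at most $n$*, where $n\ge1$, if $\Phi$ consists of polynomials of degree at most $n$. In that case we put

$$\Delta=p(n+1)^2 .$$

The lift must be restricted. Otherwise $\mathfrak L=\Gamma^{1/2}$ would decouple the Gaussian using $d^2$ uncounted parameters.

**Definition 2.2 (Coordinatewise lifts).** A lift is *coordinatewise* if there are a permutation $\pi$ and a partition of $1,\dots,p$ into $d$ nonempty consecutive groups with the following property. Each entry of $\mathfrak L(x)$ in the $i$-th group is an affine, possibly constant, function of $x_{\pi(i)}$. The lift is *order-preserving* if $\pi$ is the identity.

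The lifts $x$, $(1,x)$ and $(0,x,0,\dots,0)$ used in [7] are order-preserving. For $1\le i<d$, let $I_i=\{\pi(1),\dots,\pi(i)\}$, let $j(i)$ be the last position of the $i$-th group, and set

$$K_i=2+\sum_{\ell=1}^L\left(1+r_{\ell,1}+r_{\ell,j(i)}\right). \tag{1}$$

If the rank is at most $r$, then $K_i\le L(2r+1)+2\le5Lr$.

## 3 From compositions to tensor trains

We show that only $K_i$ numbers cross the $i$-th cut of a CTT. We then bound the rank of any function computed by such an exchange.

### 3.1 Layers as messages

An *exchange* between two parties holding $x_I$ and $x_{I^c}$ consists of $R$ rounds. In each round a prescribed party sends a real vector of prescribed length, which is a function of its own input and of the earlier messages. The last message is a scalar, the output. The exchange has *degree at most $\Delta$* if each message is a polynomial of total degree at most $\Delta$ in the earlier messages. The coefficients may depend arbitrarily on the sender's input.

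**Lemma 3.1 (Exchange across a cut).** *Let $g$ be a CTT with a coordinatewise lift. Parties holding $x_{I_i}$ and $x_{I_i^c}$ can compute $g$ in $2L+2$ rounds, sending $K_i$ numbers in total. If $\Phi$ is continuous, the messages are continuous. If $g$ has degree at most $n$, the exchange has degree at most $\Delta$.*

*Proof.* Write $j=j(i)$, and let $h^\ell$ be the state after $\ell$ layers. For layer $\ell$, with $h=h^{\ell-1}$, the second party sends

$$b_\ell=U_{\ell,j+1}(h_{j+1})\cdots U_{\ell,p}(h_p)\in\mathbb R^{r_{\ell,j}}.$$

The first party answers with

$$s_\ell=h_1,\qquad w_\ell=U_{\ell,2}(h_2)\cdots U_{\ell,j}(h_j)\,b_\ell\in\mathbb R^{r_{\ell,1}}.$$

Each party can compute its own entries of the state, because

$$h^\ell=\mathfrak L(x)+\sum_{k\le\ell}U_{k,1}(s_k)\,w_k. \tag{2}$$

At the end the second party sends its share of $\mathfrak Rh^L$, and the first announces $g(x)$. This gives the counts and the continuity.

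By (2), every entry of the state has degree at most $n+1$ in the messages. Hence $b_\ell$ and $w_\ell$ have degree at most $(p-1)n(n+1)+1\le\Delta$. The remaining messages have degree at most $n+1$. ∎

### 3.2 The rank of a polynomial exchange

Eliminating the messages round by round multiplies the rank by a count of monomials in every round, and gives the bound $\Delta^{O(R^2K)}$. We save a factor $R$ in the exponent by eliminating all of them at once.

**Lemma 3.2 (Rank of an exchange).** *If $g$ is computed by an exchange with $R$ rounds, $K$ numbers in total and degree at most $\Delta\ge4$, then $\operatorname{rank}_I g\le\Delta^{RK}$.*

*Proof.* Let $z_j$ be a vector of indeterminates standing for the $j$-th message, and let $P_j(z_1,\dots,z_{j-1})$ be the vector of polynomials that defines it. Put $F_R=z_R$, and obtain $F_{j-1}$ from $F_j$ by substituting $P_j$ for $z_j$. Then $F_j$ is a polynomial in $z_1,\dots,z_j$ of total degree at most $\Delta^{R-j}$, and $F_0=g$.

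Define the Laurent polynomials

$$E_j=\sum_{|\alpha|\le\Delta^{R-j}}P_j^{\alpha}\,z_j^{-\alpha},$$

where $\alpha$ runs over nonnegative multi-indices. The constant term of $F_jE_j$ with respect to $z_j$ is $F_{j-1}$. The factors $E_1,\dots,E_{j-1}$ do not involve $z_j$. Taking constant terms in $z_R,\dots,z_1$ in turn, we find that $g$ is the constant term of $z_RE_1\cdots E_R$.

Write the product of the first party's factors $E_j$ as $\sum_\alpha a_\alpha(x_I)z^\alpha$. Write the product of $z_R$ and the other factors as $\sum_\alpha b_\alpha(x_{I^c})z^\alpha$. Then

$$g(x)=\sum_{\alpha\in\mathbb Z^K}a_\alpha(x_I)\,b_{-\alpha}(x_{I^c}).$$

An indeterminate has negative exponents in only one $E_j$, and these are at least $-\Delta^{R-1}$. Its positive exponents add up to at most $\sum_{j=2}^R\Delta^{R-j+1}\le2\Delta^{R-1}$. So at most $(3\Delta^{R-1}+1)^K\le\Delta^{RK}$ of the $a_\alpha$ are nonzero. ∎

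**Theorem 3.3 (Flattening a CTT).** *Let $g$ be a CTT with a coordinatewise lift and degree at most $n$. Then*

$$\operatorname{rank}_{I_i}g\le\Delta^{4LK_i},\qquad1\le i<d.$$

*If $g$ has rank at most $r$, it is a single TT in the order $\pi$, with ranks at most $\left(p(n+1)^2\right)^{20L^2r}$.*

*Proof.* Combine Lemmas 3.1 and 3.2 with $2L+2\le4L$ and $K_i\le5Lr$. ∎

**Remark 3.4 (Independent pairs).** Let $d=2m$ and $f(x)=\prod_{i\le m}\phi(x_i,x_{m+i})$, where $\phi\in L^2$ is fixed and has rank at least two. The largest singular value $\vartheta$ of $\phi/\|\phi\|_2$ is less than one. By the Schmidt decomposition, a relative $L^2$ error of at most $1/2$ requires rank at least $\frac34\vartheta^{-2m}$ at the middle cut. For order-preserving lifts and large $d$, Theorem 3.3 gives

$$L^2r\log\Delta\ge c_\phi\, d .$$

This applies to the test function $\prod_i(x_i-x_{m+i})^2$ of [7, Section 5.1.1]. With two layers, the identity lift and $\Phi=\{1,\mathrm{Id}\}$, it needs rank $\Omega(d/\log d)$. The rank two stated there holds for each component of the first map separately, and fails for the vector-valued layer when $d$ is large.

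## 4 Where CTTs of small rank fail

We first treat the uniform norm, for which any continuous basis is allowed. We then exhibit Gaussians whose $L^q$ approximations have very large rank, and deduce bounds on the depth and on the number of parameters.

### 4.1 Uniform approximation

**Proposition 4.1 (Singular values bound the error).** *Let $g$ be a CTT with a coordinatewise lift and a continuous basis. Let $\gamma=\max(1,\|\Gamma\|)$, and suppose that $\Gamma_{I_i,I_i^c}$ has at least $K_i+1$ singular values that are at least $\sigma$. Then*

$$\|f_\Gamma-g\|_\infty\ge\frac{\sigma}{e\gamma}.$$

*Proof.* Write $I=I_i$ and $K=K_i$. Choose matrices $U,V$ with $K+1$ orthonormal columns such that $\Sigma=U^\top\Gamma_{I,I^c}V$ is diagonal with entries at least $\sigma$. For $u\in\mathbb R^{K+1}$ with $|u|=\gamma^{-1/2}$, the points $(\pm Uu,\pm Vu)$ lie in $\mathcal X$.

Send $u$ to the list of messages of Lemma 3.1 on the input $(Uu,Vu)$. This is a continuous map from a $K$-sphere to $\mathbb R^K$. By the Borsuk–Ulam theorem, some input $(a,b)=(Uu,Vu)$ produces the same messages as $(-a,-b)$. By induction on the rounds, $(a,-b)$ produces these messages too. Hence $g(a,b)=g(a,-b)$.

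On the other hand, $c=\frac12(a^\top\Gamma_{I,I}a+b^\top\Gamma_{I^c,I^c}b)\le1$, so

$$f_\Gamma(a,-b)-f_\Gamma(a,b)=2e^{-c}\sinh(u^\top\Sigma u)\ge\frac{2\sigma}{e\gamma}.$$

The error at one of these two points is at least half of this difference. ∎

### 4.2 Gaussians concentrated near a subspace

For a symmetric orthogonal $d\times d$ matrix $H$, put

$$\Gamma_H=d\,\mathrm{Id}+\lambda\Pi,\qquad\Pi=\tfrac12(\mathrm{Id}-H),\qquad\lambda=d^{14}.$$

Here $\Pi$ is an orthogonal projection, so $\|\Gamma_H\|\le d+\lambda\le d^{15}$.

**Lemma 4.2 (Large ranks in $L^q$).** *Let $f=f_{\Gamma_H}$, and suppose that $H_{I,I}$ has at least $k\ge1$ eigenvalues in $[-\frac12,\frac12]$.*

1. *The block $(\Gamma_H)_{I,I^c}$ has at least $k$ singular values that are at least $\sqrt3\lambda/4$.*
2. *If $1\le q<\infty$, $d\ge d_0(q)$ and $\|f-g\|_q\le\frac1{10}\|f\|_q$, then $(\operatorname{rank}_Ig)^{\lceil q\rceil}\ge d^k/2$.*

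*Proof.* **Coordinates.** Let $e_1,\dots,e_k\in\mathbb R^I$ be orthonormal eigenvectors of $H_{I,I}$ with eigenvalues $|c_\nu|\le\frac12$, and let $s_\nu=(1-c_\nu^2)^{1/2}$. Since $H$ is orthogonal and $H^2=\mathrm{Id}$, there are orthonormal vectors $e'_\nu\in\mathbb R^{I^c}$ with

$$He_\nu=c_\nu e_\nu+s_\nu e'_\nu,\qquad He'_\nu=s_\nu e_\nu-c_\nu e'_\nu.$$

In particular $2k\le d$. The block $(\Gamma_H)_{I^c,I}$ maps $e_\nu$ to $-\frac\lambda2s_\nu e'_\nu$, which proves the first claim.

Let $x^\perp$ be the component of $x$ orthogonal to all $e_\nu$ and $e'_\nu$, and put

$$u_\nu=\sqrt{\tfrac{1-c_\nu}2}\,\langle x,e_\nu\rangle,\qquad v_\nu=\sqrt{\tfrac{1+c_\nu}2}\,\langle x,e'_\nu\rangle.$$

Both square roots are at least $\frac12$, and

$$x^\top\Pi x=|u-v|^2+(x^\perp)^\top\Pi x^\perp. \tag{3}$$

**Concentration on diagonal cells.** Let $\mathbb P$ be the probability measure on $\mathbb R^d$ with density proportional to $f^q$. Its covariance is $(q\Gamma_H)^{-1}$. Each $x_i$ has variance at most $1/d$, so $\mathbb P(\mathcal X)\ge1-2de^{-d/2}$. Moreover,

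$$\operatorname{Var}(u_\nu-v_\nu)\le d^{-14},\qquad\operatorname{Var}(u_\nu)\ge\frac{1-c_\nu^2}{4qd}\ge\frac3{16qd}.$$

Let $\eta=d^{-4}$. If $\lfloor u_\nu/\eta\rfloor\ne\lfloor v_\nu/\eta\rfloor$, then either $|u_\nu-v_\nu|>d^{-6}$ or $u_\nu$ is within $d^{-6}$ of $\eta\mathbb Z$. The first event has probability at most $d^{-2}$. The density of $u_\nu$ is unimodal with maximum $O_q(\sqrt d)$, so the second has probability at most $2d^{-6}(\eta^{-1}+O_q(\sqrt d))=O_q(d^{-2})$. Therefore

$$\mathbb P\left(x\in\mathcal X\text{ and }\lfloor u_\nu/\eta\rfloor=\lfloor v_\nu/\eta\rfloor\text{ for all }\nu\right)=1-O_q(1/d). \tag{4}$$

Let $\mathcal D$ be the set of $x$ with $|x|\le2\sqrt d$ and $\lfloor u_\nu/\eta\rfloor=\lfloor v_\nu/\eta\rfloor\in d\mathbb Z$ for all $\nu$. For $\alpha,\beta\in\{0,\dots,d-1\}^k$, let $x\mapsto x^{\alpha\beta}$ be the translation that adds $\eta\alpha$ to $u$, adds $\eta\beta$ to $v$, and fixes $x^\perp$. It has length at most $2d^{-5/2}$.

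The translates $\mathcal D^{\alpha\beta}$ are pairwise disjoint, and $\Omega=\bigcup_\alpha\mathcal D^{\alpha\alpha}$ contains the event in (4). By (3), the translation $x\mapsto x^{\alpha\alpha}$ preserves $x^\top\Pi x$. Hence

$$f(x^{\alpha\alpha})=f(x)\,e^{O(1/d)},\qquad x\in\mathcal D. \tag{5}$$

**Reduction to a matrix.** Extend $g$ by zero outside $\mathcal X$. This preserves $\operatorname{rank}_Ig$, because $\mathcal X$ is a product set. Put $f_0=f\mathbf 1_\Omega$. By (4), for large $d$,

$$\|f_0-g\|_{L^q(\mathbb R^d)}\le\tfrac19\|f_0\|_{L^q(\mathbb R^d)}.$$

Split both integrals over the sets $\mathcal D^{\alpha\beta}$. It follows that for some $x\in\mathcal D$ the matrices $F_{\alpha\beta}=f_0(x^{\alpha\beta})$ and $M_{\alpha\beta}=g(x^{\alpha\beta})$ satisfy

$$\sum_{\alpha,\beta}|F_{\alpha\beta}-M_{\alpha\beta}|^q\le9^{-q}\sum_\alpha F_{\alpha\alpha}^q.$$

The matrix $F$ is diagonal. By (5), we may rescale both matrices so that $F_{\alpha\alpha}\in[\frac12,1]$. Also $\operatorname{rank}M\le\operatorname{rank}_Ig$, since $x^{\alpha\beta}_I$ depends only on $\alpha$ and $x^{\alpha\beta}_{I^c}$ only on $\beta$.

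At least $d^k/2$ rows of $F-M$ have $\ell^q$ norm at most $2/9$. In these rows $M_{\alpha\alpha}\ge5/18$, while the off-diagonal part of $M$ has $\ell^q$ norm at most $4/18$. Following the device of [2], raise every entry of $M$ to the power $\lceil q\rceil$. The principal submatrix on these rows becomes strictly diagonally dominant, hence invertible. The new matrix has rank at most $(\operatorname{rank}M)^{\lceil q\rceil}$, which proves the second claim. ∎

We use two choices of $H$.

**A Markov chain.** For $d=2m$, let $H$ exchange $x_i$ and $x_{m+i}$ for every $i\le m$. The resulting Gaussian is

$$f_{\mathrm M}(x)=\prod_{i=1}^m\exp\left(-\tfrac d2(x_i^2+x_{m+i}^2)-\tfrac\lambda4(x_i-x_{m+i})^2\right).$$

Up to normalization, it is the density of the Markov chain $x_1,x_{m+1},x_2,x_{m+2},\dots$ written in the odd–even order. For $I=\{1,\dots,i\}$ with $i\le m$ we have $H_{I,I}=0$.

**A Gaussian with no good order.** Let $H_{ij}=\sqrt{2/(d+1)}\,\sin(\pi ij/(d+1))$ be the discrete sine transform, which is symmetric and orthogonal. Call the resulting Gaussian $f_{\mathrm S}$. For every $I$ with $|I|\le d/16$,

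$$\|H_{I,I}\|_F^2\le2|I|^2/d\le|I|/8.$$

So at least half of the eigenvalues of $H_{I,I}$ lie in $[-\frac12,\frac12]$.

### 4.3 Depth and number of parameters

**Theorem 4.3 (Lower bounds).** *Let $1\le q\le\infty$ and $d\ge d_0(q)$. Let $g$ be a CTT of depth $L$ and rank at most $r$, with $N$ parameters, such that $\|f-g\|_q\le\frac1{10}\|f\|_q$. Assume either that $f=f_{\mathrm S}$ and the lift is coordinatewise, or that $f=f_{\mathrm M}$ and the lift is order-preserving. The following hold with a constant $c=c(q)>0$.*

1. *If $q=\infty$ and the basis is continuous, then $Lr\ge cd$ and $N\ge cd^2$.*
2. *If $q<\infty$ and $g$ has degree at most $n$, then*

$$L^2r\ge c\,d\,\frac{\log d}{\log\Delta},\qquad N^2\ge c\,d^3\,\frac{\log d}{\log\Delta}.$$

*Proof.* For every cut $i$ with $d/32\le i\le d/16$, Lemma 4.2 applies to $I_i$ with $k\ge d/64$. For large $d$ there are at least $d/64$ such cuts.

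Let $q=\infty$, so that $\|f\|_\infty=1$. If $K_i<k$, Proposition 4.1 gives an error of at least $\sqrt3\lambda/(4e(d+\lambda))>1/10$. So each of these cuts satisfies

$$K_i\ge d/64. \tag{6}$$

For $q<\infty$, Lemma 4.2 and Theorem 3.3 give instead

$$4\lceil q\rceil LK_i\log\Delta\ge\frac d{64}\log d-\log2. \tag{7}$$

The bounds on the depth follow from $K_i\le5Lr$.

For the number of parameters, the first cores give $N\ge d\sum_\ell r_{\ell,1}\ge dL$. We also have $N\ge\sum_\ell\sum_{j\ge1}r_{\ell,j}$. The positions $j(i)$ are distinct, so one of our cuts has $\sum_\ell r_{\ell,j(i)}\le64N/d$. By (1), this cut has $K_i\le68N/d$. Insert this bound and $L\le N/d$ into (6) and (7). ∎

## 5 Encoding of Gaussian and Markov densities

We now construct CTTs that attain these bounds. All lifts in this section are order-preserving, and $\mathfrak R(h)=h_1$.

### 5.1 Uniform approximation

For a $d\times d$ matrix $M$, write $M^{[k]}$ for its block with rows $1,\dots,k$ and columns $k+1,\dots,d$. Put $\rho(M)=\max_k\operatorname{rank}M^{[k]}\le d/2$. The next lemma is a form of the Bruhat decomposition of quasiseparable matrices [14]. We include its short proof.

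**Lemma 5.1 (Splitting the interactions).** *A strictly upper triangular matrix $M$ is a sum of $\rho(M)$ strictly upper triangular matrices $M_\nu$ with $\rho(M_\nu)\le1$.*

*Proof.* If $M\ne0$, let $i$ be its first nonzero row, and let $j$ be the last column with $M_{ij}\ne0$. Put $Y_{ab}=M_{aj}M_{ib}/M_{ij}$ for $a<b$, and $Y_{ab}=0$ otherwise. Nonzero entries of $Y$ have $i\le a<b\le j$, so $Y^{[k]}=0$ unless $k\in[i,j)$. For $k\in[i,j)$, the block $Y^{[k]}$ has rank one. Subtracting it from $M^{[k]}$ is a step of Gaussian elimination with pivot $(i,j)$, and lowers the rank by exactly one.

Repeat with $M-Y$ until zero is reached. Each $k$ then lies in exactly $\operatorname{rank}M^{[k]}$ of the intervals $[i,j)$ produced. Greedy colouring in the order of the left endpoints divides the intervals into $\rho(M)$ classes of pairwise disjoint intervals. Add up the matrices $Y$ within each class. ∎

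**Proposition 5.2 (Uniform encoding of a Gaussian).** *Let $\Gamma$ be positive definite with $\|\Gamma\|\le\gamma$ and $\rho(\Gamma)\le\rho$, where $\gamma,\rho\ge1$. Let $r\ge3$, $0<\varepsilon\le1$ and $s=\lceil\log_2\max(\gamma d,1/\varepsilon)\rceil$. There is a CTT $g$ with basis $\{1,x,x^2\}$, width $d+1$, rank at most $r$ and depth $\lceil\rho/(r-2)\rceil+s$ such that $\|f_\Gamma-g\|_\infty\le\varepsilon$. If $x^{2^s}$ is added to the basis, depth $\lceil\rho/(r-2)\rceil+1$ suffices.*

*Proof.* By Lemma 5.1, $Q=\frac12x^\top\Gamma x$ is a sum of $\lceil\rho/(r-2)\rceil$ quadratic forms $Q_\ell$ whose off-diagonal blocks have rank at most $r-2$. Across any cut, $Q_\ell$ is a function of the left variables, plus a function of the right variables, plus at most $r-2$ products. Its TT ranks are therefore at most $r$.

Use the lift $(1,x)$ and the layers $\psi_\ell=-2^{-s}Q_\ell\,e_1$. They produce $h_1=1-2^{-s}Q$. Then square $h_1$ repeatedly with $s$ layers $(h_1^2-h_1)e_1$ of rank one, or raise it to the power $2^s$ in a single layer. Since $0\le Q\le2^s$ on $\mathcal X$,

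$$0\le e^{-Q}-(1-2^{-s}Q)^{2^s}\le2^{-s}Q^2e^{-Q}\le\varepsilon.\qquad∎$$

### 5.2 Approximation in $L^q$

The construction applies to all pairwise interactions of a given set of features. Let $\gamma\ge1$, and let $\varphi_1,\dots,\varphi_m:[-1,1]\to[-1,1]$ be $\gamma$-Lipschitz. Put $D=dm$ and $\boldsymbol\varphi(x)=(\varphi_\nu(x_i))_{i,\nu}\in\mathbb R^D$. We consider

$$f=e^{-Q},\qquad Q(x)=\tfrac12\boldsymbol\varphi(x)^\top\Gamma\boldsymbol\varphi(x),\qquad\Gamma=\Gamma^\top\in\mathbb R^{D\times D},\quad\|\Gamma\|\le\gamma. \tag{8}$$

Gaussians are the case $m=1$, $\varphi_1=\mathrm{Id}$. If $\varphi_1=1$, then (8) with a suitable $\gamma$ also covers Markov densities in any order, provided the logarithms of the initial and transition densities are spanned by the $\varphi_\nu$ and their tensor products.

**Theorem 5.3 (Encoding at square-root depth).** *Let $1\le q<\infty$ and $0<\varepsilon\le1$, and let $r\ge3$ and $1\le t\le D$ be integers. There is a set $\Phi$ of at most $m+6$ polynomials, independent of $\Gamma$ and of degree at most $(\gamma D/\varepsilon)^{C(q)t}$, with the following property. For every $f$ as in (8) there is a CTT $g$ with basis $\Phi$, width at most $d+r$, rank at most $r$ and depth*

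$$L\le6\sqrt{\frac{D}{rt}}+5$$

*such that $0\le g\le2f$ on $\mathcal X$ and $\|f-g\|_q\le\varepsilon\|f\|_q$.*

The proof rounds $Q$ to a multiple of an integer inner product $\langle\xi,A\xi\rangle$. We split this inner product into blocks of length $b$ and compute each block by one multiplication, which takes about $D/(br)$ layers. The products are added before any digit is read. A single extraction of about $b/t$ layers therefore serves all the blocks.

*Proof.* Set

$$G=\left\lceil\frac{20q\gamma^2D^2}{\varepsilon}\right\rceil,\qquad W=D^2G^4,\qquad B=40W^2+1,\qquad\zeta=e^{-5DB},\qquad\tau=\frac{(\varepsilon/2)^q}{20d},$$

and

$$k=\left\lfloor\frac{r-1}2\right\rfloor,\qquad J=\left\lceil\sqrt{\frac D{kt}}\right\rceil,\qquad b=tJ.$$

Then $k\ge r/4$, $kJb\ge D$, $b\le2D$ and $B\equiv1\pmod4$.

**Rounding.** Write $[\cdot]$ for a nearest integer. Define the step functions $s_\nu(y)=[G\varphi_\nu([Gy]/G)]$. They take integer values in $[-G,G]$, and $|s_\nu/G-\varphi_\nu|\le\gamma/G$. Let

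$$\xi=(s_\nu(x_i))_{i,\nu},\qquad A_{ij}=[G\Gamma_{ij}],\qquad Z=\xi^\top A\xi.$$

Then $|A_{ij}|\le G^2$. Replacing first $A/G$ by $\Gamma$ and then $\xi/G$ by $\boldsymbol\varphi(x)$ gives

$$\left|\frac Z{G^3}-2Q(x)\right|\le\frac{D^2}{2G}+\frac{2\gamma^2D}G\le\frac{3\gamma^2D^2}G. \tag{9}$$

**The basis.** Let $\delta(y)$ be the distance from $Gy$ to $\mathbb Z+\frac12$, and let $n_0=\lceil2(G/\tau)^2\log(2/\zeta)\rceil$. The Bernstein polynomial of degree $n_0$ of a function $s$ on $[-1,1]$ is $y\mapsto\mathbb E\,s(\bar Y)$, where $\bar Y$ is the average of $n_0$ independent signs of mean $y$. Hoeffding's inequality gives $\mathbb P(|\bar Y-y|\ge\tau/G)\le\zeta$.

Let $S_\nu$ and $\chi$ be the Bernstein polynomials of $s_\nu$ and of $\mathbf 1_{\{\delta\ge2\tau\}}$. On $[-1,1]$ they satisfy $|S_\nu|\le G$ and $0\le\chi\le1$, and

$$|S_\nu-s_\nu|\le2G\zeta\ \text{ if }\delta\ge\tau,\qquad\chi\le\zeta\ \text{ if }\delta\le\tau,\qquad\chi\ge1-\zeta\ \text{ if }\delta\ge3\tau. \tag{10}$$

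Let $P$ be the Taylor polynomial of order $n_0$ of the sine. On $[-1,1]$ we have $|P-\sin|\le2^{-n_0}\le\zeta$, and hence $|P|\le1$. Let $T_j$ denote the Chebyshev polynomial of degree $j$. Finally, put

$$E(v)=\left(1-\frac{\kappa v}{n_1}\right)^{n_1},\qquad\kappa=\frac B{4\pi G^3},\qquad n_1=\left\lceil\frac{10B^2}\varepsilon\right\rceil.$$

Since $\kappa\le B$ and $|\log(1-y)+y|\le y^2$ for $|y|\le\frac12$,

$$0<E(v)\le e^B,\qquad|\log E(v)+\kappa v|\le\varepsilon/10\qquad(|v|\le1). \tag{11}$$

We take $\Phi=\{1,\mathrm{Id},S_1,\dots,S_m,\chi,P,T_{B^t},E\}$, dropping linearly dependent elements if there are any. The degrees are as claimed.

**Packing.** Pad vectors of $\mathbb R^D$ with zeros and divide them into $kJ$ blocks of length $b$. Write $y_{j,i}$ for entry $i$ of block $j$ of a vector $y$. Define

$$X_j(y)=\sum_{i=1}^by_{j,i}B^i,\qquad Y_j(y)=\sum_{i=1}^b(Ay)_{j,i}B^{-i},$$

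and the bilinear form

$$\theta(y,y')=\frac{2\pi}{B^{b+1}}\sum_{j=1}^{kJ}X_j(y)Y_j(y')=\frac{2\pi}{B^{b+1}}\sum_{|l|<b}c_lB^l,\qquad c_l=\sum_j\sum_{i-i'=l}y_{j,i}(Ay')_{j,i'}.$$

If $y,y'\in[-G,G]^D$, then $c_l$ has at most $D$ nonzero terms, each of size at most $DG^4$. So

$$|c_l|\le W,\qquad|\theta(y,y')|\le4\pi W/B^2\le1. \tag{12}$$

For $y=y'=\xi$, all the $c_l$ are integers and $c_0=Z$. The terms with $l\ge1$ contribute multiples of $2\pi$ to $B^b\theta(\xi,\xi)$. Therefore

$$\sin\left(B^b\theta(\xi,\xi)\right)=\sin\frac{2\pi(Z+\omega)}B,\qquad|\omega|=\Big|\sum_{l<0}c_lB^l\Big|\le\frac W{B-1}\le\frac1{40}. \tag{13}$$

**The layers.** The state is $(h_1,u_1,w_1,\dots,u_k,w_k,x_1,\dots,x_d)$, and the lift sets its first $2k+1$ entries to zero. The entries $x_i$ never change. Let $\tilde\xi=(S_\nu(x_i))_{i,\nu}$. Each $X_j(\tilde\xi)$ and $Y_j(\tilde\xi)$ is a sum of univariate functions from $\operatorname{span}\Phi$.

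Divide the blocks into $J$ batches of $k$ blocks, and use two layers for each batch.

1. The first overwrites $(u_i,w_i)$ by $(X_j(\tilde\xi),Y_j(\tilde\xi))$, where $j$ is the $i$-th block of the batch. Its map $\psi$ has at most $2k$ nonzero components, all additive. Across any cut, $\psi$ is a vector-valued function of the left variables plus $2k$ fixed vectors multiplied by functions of the right variables. Its ranks are at most $2k+1\le r$.
2. The second adds $2\pi B^{-b-1}\sum_iu_iw_i$ to $h_1$. Its ranks are at most $3$.

After these $2J$ layers, $h_1=\theta(\tilde\xi,\tilde\xi)$. Replace $h_1$ by $P(h_1)$, and then apply $T_{B^t}$ to it $J$ times. These $J+1$ layers have rank one and leave

$$h_1=v:=T_{B^b}\big(P(\theta(\tilde\xi,\tilde\xi))\big).$$

By (12), $|v|\le1$ on all of $\mathcal X$. A last layer, of rank at most two, replaces $h_1$ by

$$g(x)=E(v)\prod_{i=1}^d\chi(x_i).$$

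The width is $d+2k+1\le d+r$. The depth is $3J+2\le6\sqrt{D/(rt)}+5$.

**Pointwise error.** Suppose first that $\delta(x_i)\ge\tau$ for all $i$. By (10), (12) and bilinearity, $|\theta(\tilde\xi,\tilde\xi)-\theta(\xi,\xi)|\le4\zeta$. Since $B^b\equiv1\pmod4$, we have $T_{B^b}(\sin y)=\sin(B^by)$. Also $T_{B^b}$ is $B^{2b}$-Lipschitz on $[-1,1]$. Hence

$$\left|v-\sin\left(B^b\theta(\xi,\xi)\right)\right|\le5\zeta B^{2b}.$$

We have $5\zeta B^{2b+1}\le5(Be^{-B})^{5D}\le1$. Together with (13), $|Z+\omega|\le2W$ and $|\sin y-y|\le|y|^3/6$, this gives

$$\left|\frac{Bv}{2\pi}-Z\right|\le\frac1{2\pi}+\frac{(2\pi)^2(2W)^3}{6B^2}+\frac1{40}\le1.$$

By (9), $|\kappa v-Q(x)|\le2\gamma^2D^2/G\le\varepsilon/10$. By (11),

$$e^{-\varepsilon/5}f(x)\le E(v)\le e^{\varepsilon/5}f(x).$$

In particular $0\le g\le2f$ at such points. If moreover $\delta(x_i)\ge3\tau$ for all $i$, then $\prod_i\chi(x_i)\ge1-d\zeta\ge1-\varepsilon/10$, and so $|g-f|\le\frac\varepsilon2f$.

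Suppose next that $\delta(x_i)<\tau$ for some $i$. Then (10), (11) and $Q\le\gamma D/2\le B$ give

$$0\le g\le\zeta e^B\le e^{-B}\le f.$$

Thus $0\le g\le2f$ on all of $\mathcal X$.

**Integration.** The function $Q$ is $\gamma^2D$-Lipschitz in each variable. So $f^q$ changes by a factor of at most $e$ when one variable moves within an interval $[j/G,(j+1)/G]$. The set $\{\delta<3\tau\}$ fills a fraction $6\tau$ of each such interval. By Fubini's theorem, the points with $\delta(x_i)<3\tau$ for some $i$ carry at most a fraction $6e\tau d\le(\varepsilon/2)^q$ of $\int_{\mathcal X}f^q$.

On that set $|f-g|\le f$, and elsewhere $|f-g|\le\frac\varepsilon2f$. Hence $\|f-g\|_q\le\varepsilon\|f\|_q$. ∎

The degree of the basis can be exchanged for width.

**Corollary 5.4 (The basis $\{1,\mathrm{Id}\}$).** *Let $g$ be the CTT of Theorem 5.3, with width $p$ and degree at most $n$. Then $g$ is also a CTT of the same depth with basis $\{1,\mathrm{Id}\}$, an order-preserving lift, width $np$ and rank at most $2r$.*

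*Proof.* Each layer has at most $r$ nonzero components. It is therefore a constant matrix times a product of cores with at most $r$ rows and columns. Replace each entry of the state by $n$ adjacent copies $y_1,\dots,y_n$, and give all copies the same update. Replace a core $\sum_aC_ay^a$ by $\sum_aC_ay_1\cdots y_a$. Across the cut after $y_i$, this factors as

$$\begin{pmatrix}\sum_{a\le i}C_ay_1\cdots y_a&\ \ y_1\cdots y_i\,\mathrm{Id}\end{pmatrix}\begin{pmatrix}\mathrm{Id}\\ \sum_{a>i}C_ay_{i+1}\cdots y_a\end{pmatrix},$$

with inner dimension at most $2r$. ∎

## 6 Optimal trade-offs

We now match the bounds of Sections 4 and 5. Fix $1\le q\le\infty$, $0<\varepsilon\le1/10$, $a\ge15$ and an exponent $C$. Call a CTT *admissible* if its lift is coordinatewise and its width and degree are at most $d^C$. The basis and the order of the variables may depend on the target.

Let $L_q(d,r)$ be the least $L$ such that every $f_\Gamma$ with $0\prec\Gamma\preceq d^a\,\mathrm{Id}$ is approximated to relative $L^q$ error $\varepsilon$ by an admissible CTT of depth at most $L$ and rank at most $r$. Define $N_q(d)$ in the same way for the number of parameters, with depth and ranks unrestricted.

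**Theorem 6.1 (Optimal cost of Gaussians).** *Let $C\ge C_0(q,\varepsilon,a)$. For large $d$ and all $3\le r\le d$,*

$$L_q(d,r)\asymp\sqrt{d/r},\qquad N_q(d)\asymp d^{3/2}\qquad(1\le q<\infty),$$

$$L_\infty(d,r)\asymp d/r,\qquad N_\infty(d)\asymp d^2 .$$

*The implied constants depend only on $q,\varepsilon,a,C$. For even $d$, the same orders hold for the single Markov chain $f_{\mathrm M}$ if the lifts are required to be order-preserving.*

*Proof.* Admissible CTTs have $\log\Delta=O(\log d)$, so the lower bounds follow from Theorem 4.3.

For $q<\infty$, apply Theorem 5.3 with $m=t=1$ and $\gamma=d^a$. For $q=\infty$, apply the last statement of Proposition 5.2 with $\rho=\lfloor d/2\rfloor$. Both CTTs are admissible when $C_0$ is large enough, and they have the stated depths. Their bases have at most seven elements. For $r=3$ their width is at most $d+3$, so each layer has $O(d)$ parameters. This gives the upper bounds on $N_q(d)$. ∎

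**Corollary 6.2 (Flattening is sharp).** *There is an absolute constant $c>0$ with the following property. Whenever $L\ge11$, $r\ge3$ and $L^2r$ is large enough, some CTT of depth at most $L$ and rank at most $r$ has a TT rank of at least $\Delta^{cL^2r}$. Its lift is order-preserving, and its width and degree are polynomial in $Lr$.*

*Proof.* Let $d=\lfloor r(L-5)^2/36\rfloor$, so that $d\ge r$ and $d\asymp L^2r$. Apply Theorem 5.3 to $f_{\mathrm S}$ with $q=2$, $\varepsilon=1/10$ and $t=1$. The resulting CTT has depth at most $L$, and $\Delta\le d^{O(1)}$. By Lemma 4.2, one of its TT ranks is $d^{\Omega(d)}$. ∎

**Remark 6.3 (Larger degrees).** For $q<\infty$, allow degree $d^{Ct}$, where $t\ge1$ is an integer and $rt\le d$. Theorems 4.3 and 5.3 then show that the optimal depth is of order $\sqrt{d/(rt)}$. So the factor $\log\Delta$ in the lower bound is necessary. The uniform lower bounds hold for every continuous basis and every width.

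**Remark 6.4 (Precision).** At bounded rank and $t=1$, the packed weights for the Gaussians of Theorem 6.1 carry $O(\sqrt d\log d)$ bits each. This is how $d^{3/2}$ parameters can describe a matrix with $d^2$ entries. The Chebyshev layers amplify perturbations accordingly, and we make no claim that these weights can be found by training.

**Remark 6.5 (Fixed bases).** For $q<\infty$ and $6\le r\le d$, Corollary 5.4 shows that the optimal depth is still of order $\sqrt{d/r}$ with the basis $\{1,\mathrm{Id}\}$ and a sufficiently large polynomial width. For $q=\infty$, Proposition 5.2 attains the optimal $\Theta(d^2)$ parameters with the basis $\{1,x,x^2\}$ and the width $d+1$ used in [7].

We do not determine the optimal $L^q$ depth, $q<\infty$, when the basis is $\{1,x,x^2\}$ and the width is also restricted to $O(d)$. Our bounds place it between $c\sqrt{d/r}$ and $O(d/r+\log d)$.
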